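# One cosine curve or many? Exponential covering rates for the Alienor method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Alienor method minimizes a function on a box in $\mathbb R^n$ by searching along an $\alpha$-dense curve, usually one with cosine coordinates. We measure a curve by the ratio of its length to the volume lower bound. For large $n$ and every sufficiently small $\alpha$, we construct frequencies, depending on $\alpha$, whose ratio is at most $(\pi/2+o(1))^n$. As $\alpha\to0$, no cosine curves achieve a smaller base. By contrast, every cosine curve with fixed frequencies has ratio at least $cn\pi^n$, except on a set of $\alpha$ of logarithmic density zero, and the base $\pi$ is also best possible. Retuning the curve therefore saves a factor of at least $2^{n-o(n)}$ at almost all small scales. We also prove that, for small $\alpha$, every $\alpha$-dense curve has ratio at least $cn$, which is optimal up to a factor $O(\log n)$.

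*Keywords:* Global optimization, Alienor method, $\alpha$-dense curve, Lissajous curve, covering density.

*AMS Subject Classification 2010:* 90C26, 52C17, 11H31.

## 1 Introduction

Our starting point is the problem

$$\min_{x\in D}f(x),\tag{P}$$

where $D\subset\mathbb R^n$ is a box and, for some unknown $M$,

$$\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|.\tag{1}$$

The Alienor method [3, 18] replaces (P) by a search along a curve that passes within $\alpha$ of every point of $D$. Its work is governed by the length of that curve. A volume comparison shows that this length is asymptotically at least

$$V(\alpha)=\frac{\operatorname{vol}D}{\omega_{n-1}\alpha^{n-1}},$$

where $\omega_k$ is the volume of the unit ball of $\mathbb R^k$.

Ziadi and Bencherif-Madani [20] attribute the high cost of the method to its use of a single curve. Their DRQN algorithm runs a succession of cosine curves and changes the frequencies whenever $\alpha$ decreases. But a single cosine curve with suitable irrational frequencies is already dense in $D$. Is a succession of curves really better than the best single one, and how should the frequencies be chosen?

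We answer both questions at the exponential scale. The table gives the ratio of length to $V(\alpha)$, for large $n$ and as $\alpha\to0$.

| Curves | Ratio | Result |
|---|---|---|
| Any fixed cosine curve | at least $cn\pi^n$, outside a set of $\alpha$ of logarithmic density zero | Theorem 1 |
| Best cosine curve for the given $\alpha$ | $(\pi/2+o(1))^n$ | Theorem 2 |
| Best curve of any kind | between $cn$ and $Cn\log n$ | Theorem 3 |

The first two rows differ because of a folding. The cosine map sends a torus of angles onto $D$, and a typical point has $2^n$ preimages. It suffices to approach one of them. Retuned curves can make almost full use of this freedom. A fixed curve can use it only at a sparse set of accuracies.

Earlier work falls into three groups. The first concerns the curves themselves. The criterion of Ziadi and Cherruault [18], used in [20], certifies a ratio of about $13^n$ (Example 1). Frequencies have also been optimized for polynomial exactness [2, 8], which is a different criterion.

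The second concerns the torus. Filling times of linear flows [7] and covering radii of Kronecker sequences [6] are known to the right order in $\alpha$, and lattice coverings of polynomial density exist [10, 13, 14]. However, a curve that covers the whole torus of angles cannot have a base below $\pi$.

The third concerns shortest $\alpha$-dense curves [19], also studied as maximal distance minimizers [1]. We know of no earlier lower bound for them of order $nV(\alpha)$. Theorem 3 is the analogue for curves of the Coxeter–Few–Rogers bound for balls [4].

Several ideas are borrowed. Section 3 uses Dani's correspondence [5] and a count in the spirit of parametric geometry of numbers [16]. Section 4 enlarges a group one random generator at a time, following Rogers [15], and uses a bidiagonal matrix related to the construction in [17]. Section 5 adapts the constrained random walk of Lovett and Meka [11].

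Section 2 defines the cost of a curve. Sections 3, 4 and 5 treat fixed cosine curves, retuned cosine curves and arbitrary curves. Section 6 applies the retuned curves to (P), and Section 7 concludes.

## 2 The cost of an $\alpha$-dense curve and its properties

Throughout, $n\ge2$, $m=n-1$ and $D=\prod_{i=1}^n[-a_i,a_i]$ with $0<a_1\le\dots\le a_n$. We write $\mu$ for Lebesgue measure, $B$ for the closed unit ball, $e_i$ for the coordinate vectors, and $\mathbb T=\mathbb R/\mathbb Z$. For a vector of signs $\sigma$, put $\sigma z=(\sigma_iz_i)_i$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

**Definition 1.** A curve in $D$ is *$\alpha$-dense* if every point of $D$ is at Euclidean distance at most $\alpha$ from it.

A curve $\gamma$ of length $\ell$ satisfies the classical tube inequality

$$\mu(\gamma+rB)\le\omega_mr^m\ell+\omega_nr^n.\tag{2}$$

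Indeed, each new segment of a polygon adds at most $\omega_mr^m$ times its length, and the general case follows by approximation.

**Definition 2.** A *cosine curve* with frequencies $\theta\in\mathbb R^n\setminus\{0\}$ and phases $\phi\in\mathbb R^n$ is

$$\varphi_i(t)=a_i\cos2\pi(\theta_it+\phi_i),\qquad t\ge0.$$

It is Lipschitz with constant $\mathscr L_\varphi=2\pi(\sum a_i^2\theta_i^2)^{1/2}$. Let $T_\varphi(\alpha)$ be the least $T$ for which $\varphi([0,T])$ is $\alpha$-dense, or $\infty$ if there is none. The *cost ratio* of $\varphi$ is

$$\rho_\varphi(\alpha)=\frac{\mathscr L_\varphi T_\varphi(\alpha)}{V(\alpha)}.$$

**Remark 1.** For $\alpha\le a_1/5$, the length of an $\alpha$-dense arc $\varphi([0,T])$ lies between $\mathscr L_\varphi T/6$ and $\mathscr L_\varphi T$. This is because each angle runs over an interval longer than $\pi/2$, on which $\sin^2$ has mean at least $1/6$, and $\|\varphi'\|\ge\|\varphi'\|^2/\mathscr L_\varphi$.

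Density is also necessary for (P). If an arc contains an $\varepsilon$-minimizer of every function $\frac M2\|x-x^*\|^2$ with $x^*\in D$, then it is $\sqrt{2\varepsilon/M}$-dense.

**Example 1.** The criterion of [18], recalled in [20, Theorem 1], leads to $\theta_{i+1}/\theta_i=\alpha/(2\pi a_{i+1}\sqrt m)$, with the last coordinate making half an oscillation. For small $\alpha$ it certifies the ratio

$$\tfrac\pi2(\pi\sqrt m)^m\omega_m(1+o(1)),$$

whose exponential base is $\pi\sqrt{2\pi e}\approx12.98$.

We use four published results.

**(F1)** Let $\vartheta_m$ be the least density of a covering of $\mathbb R^m$ by equal balls. Then $cn\le\vartheta_m\le Cn\log n$ [4, 15].

**(F2)** If every point of $S\subset\mathbb T^m$ differs from every point of $U\subset\mathbb T^m$ in at least $d$ coordinates, then $\mu(S)\mu(U)\le e^{-d^2/m}$. This is the bounded differences inequality [12], applied to the Hamming distance from $S$.

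**(F3)** If $Z\subset\mathbb R^n$ is a convex body of volume at least $Cn^3$, then a Haar-random lattice $\Lambda$ of determinant one satisfies $Z+\Lambda=\mathbb R^n$ with probability at least $1-Ce^{-cn}$ [14, Theorem 1.2].

**(F4)** On $\mathbb R\times\mathbb R^m$, put $b_{s,\psi}(t,x)=(e^{-ms}t,e^s(x-t\psi))$. For every lattice $\Lambda$ and almost every $\psi\in\mathbb R^m$, the path $(b_{s,\psi}\Lambda)_{s\ge0}$ is equidistributed for Haar measure on the lattices of that determinant [9].

## 3 The cost of a fixed cosine curve

**Theorem 1.** *Let $0<\kappa<\vartheta_m/4$. There is a constant $K=K(D,\kappa)$ such that, for every cosine curve $\varphi$ and every $S\ge1$,*

$$\mu\{s\in[0,S]:\rho_\varphi(e^{-s})\le\kappa\pi^n\}\le KS^{1-1/n}.$$

Call $s$ *efficient* if $\rho_\varphi(e^{-s})\le\kappa\pi^n$. We first show that efficiency forces a special near-resonance among the frequencies, and then that such resonances are rare. In Sections 3.1 and 3.2, constants may depend on $D$ and $\kappa$, but not on the curve.

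### 3.1 Efficiency forces a resonance

After rescaling time so that $\mathscr L_\varphi=1$, we can write

$$\varphi(t)=\Phi(y+tv),\qquad \Phi(z)=(a_i\cos(z_i/a_i))_i,\qquad\|v\|=1.$$

The map $\Phi$ is $1$-Lipschitz. It is periodic under $\Lambda=\prod2\pi a_i\mathbb Z$, and $\det\Lambda=\pi^n\mu(D)$. Let $\Lambda^*$ be the dual lattice, and let $i_0$ be an index maximizing $|v_i|$. Let $g_s$ multiply $v$ by $e^{ms}$ and $v^\perp$ by $e^{-s}$. This map is symmetric and has determinant one.

**Lemma 1.** *There is $h=h(D,\kappa)\ge1$ such that, for every efficient $s\ge h$:*

*(i) $\|g_sk\|\ge e^{-h}$ for all $k\in\Lambda^*\setminus\{0\}$;*

*(ii) there are $k\in\Lambda^*\setminus\{0\}$ and $i\ne i_0$ with $\|g_sk\|\le e^h$ and $|k_i|\le e^h$.*

*Proof.* The proof has three parts.

**(A) Unfolding.** Choose $\lambda>1$ with $4\lambda^n\kappa<\vartheta_m$, and put $\tau=\kappa\det\Lambda/\omega_m$. The cylinder

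$$Z=[0,\lambda\tau]v+\lambda(B\cap v^\perp)$$

has volume $\lambda^n\kappa\det\Lambda$. Let $Q$ be a small closed cube centred at $(\pi a_i/2)_i$ on which $\sin(z_i/a_i)>1/\lambda$ for all $i$.

For small $\alpha$ and $z\in Q$, the inequality $\|\Phi(z')-\Phi(z)\|\le\alpha$ implies $\sigma z\in z'+\lambda\alpha B+\Lambda$ for some $\sigma$. If $s$ is efficient, then $\varphi([0,\tau e^{ms}])$ is $e^{-s}$-dense. Hence, for large efficient $s$ and with $\bar y=y-v$,

$$\text{for every }z\in Q\text{ there is }\sigma\text{ such that }\ \sigma z\in\bar y+g_sZ+\Lambda.\tag{3}$$

**(B) Proof of (i).** Let $k\in\Lambda^*\setminus\{0\}$ and $\delta=\|g_sk\|$. By (3), for each $z\in Q$ one of the numbers $\langle\sigma k,z\rangle-\langle k,\bar y\rangle$ is within $C\delta$ of an integer. Some coordinate of $k$ has modulus at least $1/(2\pi a_n)$. Integrating in that coordinate shows that each $\sigma$ accounts for a proportion at most $C\delta$ of $Q$. Thus $\delta\ge c$.

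**(C) Proof of (ii).** Suppose that (ii) fails for $h=1,2,\dots$, and index the counterexamples by $j$. In particular $s_j\to\infty$. Write $g^{(j)}$, $Z_j$ and $\bar y_j$ for the corresponding objects.

By (i) and Mahler's compactness criterion, we may assume that the lattices $g^{(j)}\Lambda^*$ converge. We may also assume that $v_j\to v$, so that $Z_j\to Z$, and that $i_0$ is constant.

Choose matrices $W_j\to W$ whose rows are bases of these lattices. The rows of $K_j=W_j(g^{(j)})^{-1}$ form a basis of $\Lambda^*$, so $K_j\Lambda=\mathbb Z^n$. Applying $K_j$ to (3), we find for every $z\in Q$ a sign vector $\sigma$ with

$$\sum_i\sigma_iz_iK_je_i\in K_j\bar y_j+W_jZ_j\quad\text{in }\mathbb T^n.\tag{4}$$

Fix $p\in\mathbb Z^n\setminus\{0\}$ and $i\ne i_0$. The vector $k=K_j^Tp$ has bounded image $g^{(j)}k=W_j^Tp$. Since (ii) fails,

$$|\langle p,K_je_i\rangle|=|k_i|\longrightarrow\infty.$$

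By Weyl's criterion, the points $z_iK_je_i$ become equidistributed in $\mathbb T^n$ as $z_i$ ranges over the $i$th side of $Q$.

Fix $z_{i_0}$, and pass to a subsequence along which $z_{i_0}K_je_{i_0}\to x_0$ and $K_j\bar y_j\to b$ in $\mathbb T^n$. Let $x\in\mathbb T^n$ be arbitrary. The other coordinates of $z$ can be chosen separately, depending on $j$, so that one of the points $z_iK_je_i$ tends to $x$ and the rest tend to $0$. Only two signs then matter in (4), and in the limit

$$\pm x\pm x_0\in b+WZ$$

for some choice of these signs.

Since $-Z$ is a translate of $Z$, four translates of $Z+W^{-1}\mathbb Z^n$ cover $\mathbb R^n$. As $|\det W|=1/\det\Lambda$, this covering by parallel cylinders has density $4\lambda^n\kappa$. Every section orthogonal to $v$ is a covering by equal balls. Averaging over the sections of a large cube gives $4\lambda^n\kappa\ge\vartheta_m$, a contradiction. ∎

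### 3.2 Resonances are rare

*Proof of Theorem 1.* For $i\ne i_0$ and $u\ge0$, put

$$E_{i,s}(u)=\operatorname{span}\{k\in\Lambda^*:\|g_sk\|\le e^u,\ |k_i|\le e^u\}.$$

The definition of $g_s$ gives

$$E_{i,s'}(u)\subset E_{i,s}(u+m|s-s'|).\tag{5}$$

Suppose that $E_{i,s}(u)=\mathbb R^n$. Then $g_s^{-1}e_i$ has scalar products of modulus at most $e^u$ with $n$ independent vectors of $g_s\Lambda^*$, each of norm at most $e^u$. Cramer's rule gives $\|g_s^{-1}e_i\|\le Ce^{nu}$. On the other hand $v_i^2\le1/2$, so $\|g_s^{-1}e_i\|\ge e^s/\sqrt2$. Therefore

$$E_{i,s}(u)\ne\mathbb R^n\quad\text{whenever }nu<s-C.\tag{6}$$

Let $S$ be large, and put

$$\Delta=\Big(\frac S{2nh}\Big)^{1/m}\ge2,\qquad u_r=h\Delta^r\quad(0\le r\le m).$$

Let $s\in[S,2S]$ be efficient. By Lemma 1(ii) and (6), there is $i\neq i_0$ with

$$0\ne E_{i,s}(u_0)\subset\dots\subset E_{i,s}(u_m)\ne\mathbb R^n.$$

These $m+1$ spaces have only $m$ possible dimensions. Hence $E_{i,s}(u_r)=E_{i,s}(u_{r+1})$ for some $r<m$. We say that $s$ has *type* $(i,r)$.

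Consider an interval $I$ of length $(u_{r+1}-u_r)/m$. If $s,s'\in I$ both have type $(i,r)$, then (5) gives $E_{i,s'}(u_r)\subset E_{i,s}(u_r)$, and conversely. So all the points of this type in $I$ give the same space $E$, of some dimension $q\in\{1,\dots,m\}$.

Let $P(s)$ be the $q$-dimensional determinant of the lattice $g_s(E\cap\Lambda^*)$. At these points, Hadamard's inequality gives $P(s)\le e^{qu_r}$, while Lemma 1(i) and Minkowski's theorem give $P(s)\ge c$. Thus $|\log P(s)|\le Cu_r$.

The eigenvalues of $g_s$ on the $q$th exterior power are $e^{-qs}$ and $e^{(n-q)s}$, and the eigenspaces are orthogonal. Consequently

$$P(s)^2=A_1e^{-2qs}+A_2e^{2(n-q)s}$$

with $A_1,A_2\ge0$ independent of $s$. Neither exponent is zero. Since the larger term must have logarithm $O(u_r)$, the points of type $(i,r)$ in $I$ lie in two intervals of length $O(u_r)$.

The length of $I$ lies between $u_r\Delta/(2m)$ and $S$. Cover $[S,2S]$ by such intervals and sum over the types. The efficient points of $[S,2S]$ then have measure at most $CS/\Delta\le CS^{1-1/n}$. Summing over dyadic intervals completes the proof. ∎

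In particular, no finite list of curves is efficient at all small scales.

**Corollary 1.** *Let $\kappa$ and $K$ be as in Theorem 1, and let $\alpha_0\le1/e$. Suppose that, for each $\alpha\in[\alpha_0,\sqrt{\alpha_0}]$, one of $N$ given cosine curves has $\rho_\varphi(\alpha)\le\kappa\pi^n$. Then $N\ge(\log(1/\alpha_0))^{1/n}/(2K)$.*

*Proof.* With $S=\log(1/\alpha_0)$, Theorem 1 gives $S/2\le NKS^{1-1/n}$. ∎

### 3.3 Sharpness of the base $\pi$

The converse follows directly from (F3) and (F4).

**Proposition 1.** *For almost every $\theta$ and all phases, the set of $s$ with $\rho_\varphi(e^{-s})\le Cn^4\pi^n$ has lower density at least $1-Ce^{-cn}$.*

*Proof.* List the coordinate $i_0$ first. Then $v$ is parallel to a vector $(1,\psi)$ of norm at most $\sqrt n$. Let $Z=[0,\tau]\times\{x\in\mathbb R^m:\|x\|\le1\}$ have volume $Cn^3\det\Lambda$, with $C$ large. The lattices of determinant $\det\Lambda$ along which the interior of $Z$ covers space form an open set. By (F3), its measure is at least $1-Ce^{-cn}$.

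By (F4), for almost every $\psi$, the lattice $b_{s,\psi}\Lambda$ belongs to this set for a set of $s$ of at least that lower density. For such $s$, every segment parallel to $v$ of length $\sqrt n\,\tau e^{ms}$ is $e^{-s}$-dense in $\mathbb R^n/\Lambda$. It remains to apply $\Phi$. ∎

## 4 The proposed retuned curves

**Theorem 2.** *(a) There is an absolute constant $n_0$ with the following property. If $n\ge n_0$ and $0<\alpha\le a_1/n^2$, there are rational frequencies such that, for all phases,*

$$\rho_\varphi(\alpha)\le(\pi/2)^ne^{n^{4/5}}.$$

*(b) For every $n\ge2$, with the infimum taken over all cosine curves,*

$$\liminf_{\alpha\to0}\ \inf_\varphi\rho_\varphi(\alpha)\ge(\pi/2)^{n-1}.$$

For (a), we turn the preimages of a target point into disjoint pieces of a single set. We then cover a torus by translates of that set. The set depends on the target, so one group of translations must serve many sets at once.

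In Sections 4.1 and 4.2, $m$ is sufficiently large and

$$\eta=m^{-2},\qquad d=8m^{3/4}\sqrt{\log m}.$$

### 4.1 A simultaneous covering lemma

**Lemma 2.** *Let $\eta^m\le\mu_0\le e^{-m}$. Let $\mathcal K$ be a family of at most $m^{5m}$ subsets of $\mathbb T^m$, each of which is a union of closed cubes of the $\eta$-grid and has measure at least $\mu_0$. There is a cyclic subgroup $G\subset\mathbb T^m$ such that:*

*(i) $|G|\le1/\mu_0$, and $|G|$ has at most $2m$ prime factors, all at least $m^3$;*

*(ii) for all $K\in\mathcal K$ and $w\in\mathbb T^m$, some point of $K+G$ is within $2\eta$ of $w$ in all but at most $d$ coordinates.*

*Proof.* By discarding cubes, assume that $\mu(K)\le2\mu_0$ for all $K$. Put $t=20\sqrt m\log m$ and $k=\lceil\sqrt m\rceil$. Choose distinct primes $p_1,\dots,p_{2m}\in[m^3,2m^3]$. Let $r$ be the largest index with $\mu_0p_1\cdots p_r\le e^{-t}$. Then $r\le m$.

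Choose independent uniform points $g_l\in(p_l^{-1}\mathbb Z/\mathbb Z)^m$, and let $G_l$ be the group generated by $g_1,\dots,g_l$. The group $G=G_{r+k}$ has squarefree order, so it is cyclic. It satisfies (i) because $(2m^3)^k\le e^t$.

**(A) Growth.** Let $S$ be a finite union of translates of the cube $[0,\eta]^m$, and write $p=p_l$. A coordinate line meets $S$ in arcs of length at least $\eta$. Thickening one coordinate at a time therefore gives

$$\mu(S+[0,1/p]^m)\le\Big(1+\frac1{p\eta}\Big)^m\mu(S)\le e\,\mu(S).$$

For $0<a<p$, the point $ag_l$ is uniform on the $1/p$-grid. It follows that $\Pr(x-ag_l\in S)\le e\mu(S)$ for every $x$, and hence

$$\mathbb E\,\mu(S\cap(S+ag_l))\le e\,\mu(S)^2.$$

Fix $K$ and $l\le r$, condition on $g_1,\dots,g_{l-1}$, and take $S=K+G_{l-1}$. Then $p\mu(S)\le2e^{-t}$. Say that step $l$ *fails* if

$$\mu(K+G_l)<(1-1/m)\,p\,\mu(S).$$

The difference $p\mu(S)-\mu(K+G_l)$ is at most the total measure of the pairwise intersections of the $p$ translates $S+ag_l$. By Markov's inequality, failure has conditional probability at most $3me^{-t}$.

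The probability of $k$ or more failures is thus at most $(3m^2e^{-t})^k\le m^{-10m}$. We can therefore fix $g_1,\dots,g_r$ so that every $K\in\mathcal K$ has fewer than $k$ failures. By the maximality of $r$,

$$\mu(K+G_r)\ge\tfrac14e^{-t}(2m^3)^{-k-1}\ge e^{-2t}.$$

**(B) Completion.** Let $U_K$ be the set of points that differ from every point of $K+G_r$ in more than $d$ coordinates. Since $d^2/m\ge3t$, (F2) gives $\mu(U_K)\le e^{-t}$.

Fix a point $w'$ of the $\eta$-grid and an index $l>r$. As $g_l$ varies, the cells $w'+g_l+[0,1/p_l)^m$ tile the torus. The chosen cell therefore lies inside $U_K$ with probability at most $e^{-t}$. This happens for all $l=r+1,\dots,r+k$ with probability at most $m^{-20m}$.

There are at most $m^{7m}$ pairs $(K,w')$. Hence, for some choice of the last $k$ generators, every pair has a cell containing a point outside $U_K$. Subtracting the corresponding $g_l$, and taking for $w'$ a grid point nearest to $w$, gives (ii). ∎

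### 4.2 Construction of the frequencies

*Proof of Theorem 2(a).* Put

$$R=\frac{\sqrt m}{\log m},\qquad\mu_0=2^{m-2}\omega_mR^m.$$

Stirling's formula gives $\eta^m\le\mu_0\le e^{-m}$.

**(A) The family of sets.** For $z\in[0,\frac12]^m$, let $J=\{j:z_j\in[\frac1{12},\frac5{12}]\}$. Put $\lambda_j=1$ for $j\in J$ and $\lambda_j=\frac12$ otherwise, so that $\sin2\pi z_j\le\lambda_j$. Define

$$\|\zeta\|_J^2=\sum_j\lambda_j^2\zeta_j^2,\qquad E_J=\{\zeta\in\mathbb R^m:\|\zeta\|_J\le R,\ \|\zeta\|_\infty\le\tfrac1{20}\}.$$

The part of the ball of radius $R$ where some coordinate exceeds $1/40$ in modulus has relative volume at most $2me^{-m/(3200R^2)}\le\frac12$. Doubling the coordinates outside $J$ then gives

$$\mu(E_J)\ge2^{m-|J|-1}\omega_mR^m.$$

For $\xi\in\mathbb T^m$ and a sign vector $\sigma$, define $b_\sigma\in\mathbb T^m$ by

$$(b_\sigma)_j=\sigma_j\xi_j+\sigma_{j-1}z_{j-1},$$

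where the second term is absent for $j=1$. We allow $\sigma_j=-1$ only for $j\in J\setminus\{m\}$, which leaves at least $2^{|J|-1}$ sign vectors.

If $j$ is the last index at which $\sigma$ and $\sigma'$ differ, then coordinate $j+1$ of $b_\sigma-b_{\sigma'}$ is $\pm2z_j$. Its distance from $\mathbb Z$ is at least $1/6$.

Round each $z_j$ and $\xi_j$ to a nearest multiple of $\eta$. This moves $b_\sigma$ to a grid point $\tilde b_\sigma$, by at most $\eta$ in each coordinate. Let $\tilde E_J$ be the union of the grid cubes that meet $E_J$. Since $\frac16-\eta>2(\frac1{20}+\eta)$, the union

$$K=\bigcup_\sigma(\tilde b_\sigma+\tilde E_J)$$

is disjoint, and so $\mu(K)\ge\mu_0$. Thus the coordinates in $J$ gain a factor two through their signs, and the others gain it through the flatness of the cosine.

At most $2^m\eta^{-2m}\le m^{5m}$ sets $K$ arise. Let $G$ be the group given by Lemma 2. It depends only on $m$.

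For all $z,\xi,w$, the lemma yields $\sigma$ and $\zeta\in[-\frac12,\frac12]^m$ with $b_\sigma+\zeta\in w+G$, where $\zeta$ is within $4\eta$ of a point of $E_J$ in all but at most $d$ coordinates. Hence

$$b_\sigma+\zeta\in w+G,\qquad\|\zeta\|_J^2\le R^2+d/4+1.\tag{7}$$

**(B) The curve.** Put $\beta=\alpha/\sqrt{R^2+d}$. For $j\le m$, let $N_j$ be the least integer that is at least $2\pi a_j/\beta$ and is coprime to $|G|$. By Lemma 2(i), any $2m+1$ consecutive integers include one coprime to $|G|$. Also $2\pi a_j/\beta\ge n^2$. Therefore

$$N:=\prod_{j\le m}N_j\le e^2\prod_{j\le m}\frac{2\pi a_j}\beta.\tag{8}$$

Define an integer matrix $A$ by $(Ay)_j=N_jy_j+y_{j-1}$, with $y_0=0$. The group

$$\Gamma=\{y\in\mathbb T^m:Ay\in G\}$$

has order $N|G|$. Let $g\in\mathbb Q^m$ represent a generator of $G$, and set

$$(\theta_1,\dots,\theta_m)=A^{-1}(e_1+Ng)\bmod1,\qquad\theta_n=1,\tag{9}$$

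with representatives in $[0,1)$.

The vector $A^{-1}e_1$ has coordinates $\pm1/(N_1\cdots N_j)$, which are frequencies of the classical kind in Example 1. Its order in $\mathbb T^m$ is $N$. The vector $NA^{-1}g$ has order $|G|$, because $NA^{-1}$ is an integer matrix and the image $Ng$ generates $G$. Both vectors lie in $\Gamma$ and their orders are coprime, so their sum generates $\Gamma$.

**(C) Density.** Let $x\in D$, and write $x_j=a_j\cos2\pi z_j$ with $z_j\in[0,\frac12]$ for $j\le m$. Choose $t_0\in[0,1)$ with $\varphi_n(t_0)=x_n$. At the times $t_0,t_0+1,\dots,t_0+|\Gamma|-1$, the last coordinate equals $x_n$, and the other angles run through a coset $y^0+\Gamma$.

Apply (7) with $\xi_j=N_jz_j$ and $w=Ay^0$. Then $b_\sigma=A(\sigma z)$. With $\delta=A^{-1}\zeta\in\mathbb R^m$, we obtain $\sigma z+\delta\in y^0+\Gamma$. So the curve takes these angles at some time $t\le|\Gamma|$.

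From $N_j\delta_j=\zeta_j-\delta_{j-1}$, induction gives $|\delta_j|\le1/N_j\le\eta$ and $|N_j\delta_j|\le|\zeta_j|+\eta$. Taylor's formula now yields

$$|\varphi_j(t)-x_j|\le2\pi a_j|\delta_j|(\lambda_j+\pi|\delta_j|)\le\beta(\lambda_j|\zeta_j|+5\eta).$$

By (7), $\|\zeta\|_J+5\eta\sqrt m\le\sqrt{R^2+d}$. Using also $\|\zeta\|\le2\|\zeta\|_J$, we conclude that

$$\|\varphi(t)-x\|\le\alpha,\qquad\Big(\sum_j(2\pi a_j\delta_j)^2\Big)^{1/2}\le2\alpha.\tag{10}$$

**(D) Cost.** We have $\mathscr L_\varphi\le2\pi a_n\sqrt n$ and $|G|\le1/\mu_0$. By (8),

$$\frac{\mathscr L_\varphi|\Gamma|}{V(\alpha)}\le4e^2\pi\sqrt n\,\Big(\frac\pi2\Big)^m\Big(1+\frac d{R^2}\Big)^{m/2}\le\Big(\frac\pi2\Big)^ne^{n^{4/5}},\tag{11}$$

because $md/(2R^2)=4m^{3/4}(\log m)^{5/2}$. ∎

### 4.3 Optimality of the base $\pi/2$

*Proof of Theorem 2(b).* Let $\alpha_k\to0$, and let $\varphi^{(k)}([0,T_k])$ be $\alpha_k$-dense, with $\mathscr L_{\varphi^{(k)}}=1$. Pass to a subsequence along which $T_k|\langle p,\theta^{(k)}\rangle|$ converges in $[0,\infty]$ for every $p\in\mathbb Z^n$. The vectors $p$ with a finite limit form a subgroup $H$.

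This subgroup has rank at most one. Indeed, every point of $\mathbb T^n$ has a sign change within $o(1)$ of the segment traced by the angles. So an $o(1)$-neighbourhood of that segment has measure at least $2^{-n}$. Two independent vectors of $H$ would define a measure-preserving homomorphism $\mathbb T^n\to\mathbb T^2$ under which the segments have bounded length. The measure of those neighbourhoods would then tend to zero.

We can therefore choose $i$ so that no nonzero $p\in H$ has $p_i=0$. By Weyl's criterion, the angles other than the $i$th are asymptotically equidistributed. For $0<\delta<a_1$, the proportion of time spent in the column

$$D_\delta=\{x\in D:|x_l|\le\delta\text{ for }l\ne i\}$$

thus tends to $P(\delta)=\prod_{l\ne i}\frac2\pi\arcsin(\delta/a_l)$.

Fix $\delta<\delta'<a_1$. Cut $[0,T_k]$ into intervals of length between $\sqrt{\alpha_k}$ and $2\sqrt{\alpha_k}$. For large $k$, each corresponding arc that comes within $\alpha_k$ of $D_\delta$ lies in $D_{\delta'}$. Applying (2) to these arcs gives

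$$2a_i(2\delta)^m\le(P(\delta')+o(1))\,\omega_m\alpha_k^mT_k.$$

Let $k\to\infty$, then $\delta'\downarrow\delta$, and finally $\delta\downarrow0$. We obtain

$$\liminf_k\omega_m\alpha_k^mT_k\ge2a_i\prod_{l\ne i}\pi a_l=(\pi/2)^m\mu(D).\qquad∎$$

## 5 The shortest $\alpha$-dense curves

We now compare $V(\alpha)$ with the true optimum over all curves.

**Theorem 3.** *If $\alpha\le a_1/(2n)$, every $\alpha$-dense curve in $D$ has length at least $cnV(\alpha)$. As $\alpha\to0$, there are $\alpha$-dense curves of length at most $(\vartheta_m+o(1))V(\alpha)$.*

*Proof.* For the upper bound, cover a facet of $D$ by $N$ balls of radius $\alpha$, with density $\vartheta_m+o(1)$. Traverse the perpendicular chords through their centres. The centres can be ordered so that the connecting segments have total length $o(N)$, which gives the claim.

For the lower bound, rescale so that $\alpha=1$, and let the curve have length $\ell=\rho V(1)$. Inequality (2) settles bounded $n$. Suppose then that $n$ is large and that $\rho\le c_0n$ for a small absolute constant $c_0$. We shall find a point at distance greater than $1$ from the curve. Here $o(1)$ refers to $n\to\infty$.

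**(A) A random starting point.** Cut the curve into at most $2\ell\sqrt n$ arcs of length at most $n^{-1/2}$. Let $x$ be uniform among the points of $D$ at distance at least $1$ from its boundary. These points make up at least half of $D$.

Let $y_i$ be a point of the $i$th arc nearest to $x$, and put

$$d_i=\|x-y_i\|,\qquad u_i=(x-y_i)/d_i,\qquad t_i=n\log d_i.$$

By (2) and the inequality $\omega_n\le\sqrt{2\pi/n}\,\omega_m$,

$$\mathbb E\,\#\{i:t_i\le t\}\le20\rho e^t\qquad(t\ge-\log n).\tag{12}$$

Keep only the arcs with $t_i\le n^{2/3}$.

**(B) A constrained walk.** Put $T=4\log n$. Define a process $(h_\tau)_{0\le\tau\le T}$ with $h_0=0$ as follows. The index $i$ is *frozen* from the first time at which

$$t_i+\langle h_\tau,u_i\rangle+(T+\tau)/4\le3.$$

Between freezing times, $h$ is a standard Brownian motion in the orthogonal complement of the frozen vectors $u_i$. Let $F_\tau$ be the number of frozen indices. After freezing, $\langle h_\tau,u_i\rangle$ is constant. Hence, if $F_0=0$,

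$$t_i\ge-\log n\quad\text{and}\quad t_i+\langle h_T,u_i\rangle\ge3-T/2\quad\text{for all kept }i.\tag{13}$$

Given $x$, the martingale $-\langle h_\tau,u_i\rangle$ is a standard Brownian motion $X$ run with a clock no faster than $\tau$. So $i$ is frozen by time $\tau$ with probability at most

$$\Pr(t_i\le3-T/4+X^*_\tau),\qquad X^*_\tau=\sup_{r\le\tau}(X_r-r/4).$$

Splitting $[0,\tau]$ into unit intervals gives $\mathbb Ee^{X^*_\tau}\le C\sum_{0\le k\le\tau}e^{k/4}\le Ce^{\tau/4}$. By (12),

$$\mathbb EF_\tau\le C\rho\,e^{-(T-\tau)/4}.$$

If $c_0$ is small, Markov's inequality shows that $F_0=0$ and $\int_0^TF_\tau\,d\tau\le n$ with probability at least $0.9$.

The dimension $q_\tau$ in which the walk moves lies between $n-F_\tau$ and $n$. The martingale $\|h_\tau\|^2-\int_0^\tau q_r\,dr$ has variance at most $2nT^2$ at time $T$. By Chebyshev's inequality, with probability at least $0.8$ we have both (13) and

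$$nT-2n\le\|h_T\|^2\le nT+n.\tag{14}$$

**(C) Passing from points to arcs.** Parametrize a kept arc by $y(r)$, $r\in[0,1]$, with speed at most $n^{-1/2}$. Put $Y=\int_0^1|\langle h_T,y'(r)\rangle|\,dr$. Each martingale $\langle h_\tau,y'(r)\rangle$ has quadratic variation at most $T/n$.

Given $x$, Jensen's inequality therefore gives $\mathbb Ee^{\lambda Y}\le2e^{\lambda^2T/(2n)}$ for $\lambda>0$, and so $\Pr(Y>1)\le2e^{-n/(2T)}$. By (12), the expected number of kept arcs is at most $20\rho e^{n^{2/3}}$. Hence $Y\le1$ for all of them with probability $1-o(1)$.

Fix an outcome with all these properties, and put $x'=x+h_T/n$. By (14), $\|x'-x\|<n^{-1/3}$. Thus $x'\in D$, and the discarded arcs are at distance greater than $1$ from $x'$.

For a kept arc, $d_i=1+O(n^{-1/3})$. By (13) and (14), each of its points $y$ satisfies

$$\begin{aligned}\frac n2(\|x'-y\|^2-1)&\ge d_i\big(n\sinh(t_i/n)+\langle h_T,u_i\rangle\big)-1+\frac{\|h_T\|^2}{2n}\\&\ge d_i(3-T/2)+T/2-2-o(1)=1-o(1)>0.\end{aligned}$$

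The curve is therefore not $1$-dense, a contradiction. ∎

## 6 The retuned algorithm and its convergence

The following algorithm keeps the outer structure of DRQN [20]. It uses the curves of Section 4 and uniform steps, and it divides $\alpha$ by $2^{1/n}$ at each stage. It needs neither $M$ nor $\varepsilon$.

**Algorithm 1: Retuned curve search**

*Input:* the objective $f$, the box $D$, and the group $G$ of Section 4.2.

1. Set $\alpha=a_1/n^2$ and set the record value to $+\infty$.
2. Form the curve $\varphi$ with frequencies (9) and any phases.
3. Evaluate $f(\varphi(t))$ at the multiples of $\alpha/(n\mathscr L_\varphi)$ in $[0,|\Gamma|]$, and update the record. A finite local descent in $D$ may be started from any new record point.
4. Replace $\alpha$ by $2^{-1/n}\alpha$ and return to step 2.

The convergence proof in [20] uses $\nabla f(x^*)=0$. The next result also covers minimizers on the boundary.

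**Theorem 4.** *Let $n\ge n_0$, let $f$ satisfy (1), and let $x^*$ be a global minimizer. Put*

$$M'=M+\frac{9\|\nabla f(x^*)\|}{a_1},\qquad r=\sqrt{2\varepsilon/M'}.$$

*If $r\le a_1/n^2$, the record of Algorithm 1 is at most $f(x^*)+\varepsilon$ after at most*

$$8en\,\Big(\frac\pi2\Big)^ne^{n^{4/5}}\,\frac{\mu(D)}{\omega_nr^n}$$

*evaluations on the curves.*

*Proof.* Consider a stage with parameter $\alpha$. Take the time given by (10) for $x=x^*$, and move it to the nearest trial time. The resulting point $\hat x$ satisfies $\|\hat x-x^*\|\le(1+1/n)\alpha$. Its angular errors, now including the last coordinate, satisfy $\sum_i(2\pi a_i\delta_i)^2\le9\alpha^2$.

If $\partial_if(x^*)\ne0$, then $x_i^*=\pm a_i$, and so $|\hat x_i-x_i^*|\le(2\pi a_i\delta_i)^2/(2a_i)$. It follows from (1) that

$$f(\hat x)-f(x^*)\le\tfrac12M'(1+1/n)^2\alpha^2.$$

At the first stage with $(1+1/n)\alpha\le r$, the record is therefore $\varepsilon$-optimal. At that stage $\alpha^n\ge r^n/(2e)$.

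By (11) and the inequality $\omega_n\le\omega_m$, valid for large $n$, each stage uses at most $2n(\pi/2)^ne^{n^{4/5}}\mu(D)/(\omega_n\alpha^n)$ evaluations. These bounds double from one stage to the next. Summing them proves the theorem. ∎

## 7 Conclusions and future research

For cosine curves, the proposal of [20] to change the curve with the accuracy has a provable exponential benefit, provided that the frequencies are chosen well. The optimal base is $\pi/2$ with retuning. A fixed curve pays at least the base $\pi$ outside a set of accuracies of logarithmic density zero. Among all curves, the optimal ratio lies between $cn$ and $Cn\log n$.

These results have limits. The lower bounds concern one arc that is $\alpha$-dense by itself, and they do not restrict what a local search may achieve on a particular function. The threshold $n_0$ produced by our proof is very large, and no numerical performance is claimed.

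Two questions remain open here. The first is whether the factor $e^{n^{4/5}}$ in Theorem 2 can be made polynomial. The second is whether the number of curves needed in Corollary 1 is really of order $\log(1/\alpha_0)$.

## References

[1] E. Alvarado, S. Ghinassi, L. Naples, *Minimizers of the maximum distance problem via an analyst's traveling salesperson algorithm*, arXiv:2603.14119.

[2] L. Bos, S. De Marchi, M. Vianello, *Polynomial approximation on Lissajous curves in the d-cube*, Appl. Numer. Math. **116** (2017) 47–56.

[3] Y. Cherruault, A. Guillez, *Une méthode pour la recherche du minimum global d'une fonctionnelle*, C. R. Acad. Sci. Paris **296** (1983) 175–178.

[4] H.S.M. Coxeter, L. Few, C.A. Rogers, *Covering space with equal spheres*, Mathematika **6** (1959) 147–157.

[5] S.G. Dani, *Divergent trajectories of flows on homogeneous spaces and Diophantine approximation*, J. Reine Angew. Math. **359** (1985) 55–89.

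[6] J. Dick, T. Goda, G. Larcher, F. Pillichshammer, K. Suzuki, *On the quasi-uniformity properties of quasi-Monte Carlo point sets and sequences – Part I: Lattices and Kronecker sequences*, arXiv:2502.06202.

[7] H.S. Dumas, S. Fischler, *Filling times for linear flow on the torus with truncated Diophantine conditions: a brief review and new proof*, Qual. Theory Dyn. Syst. **21** (2022).

[8] M. Ehler, *Optimal bounds for design curves on the torus*, arXiv:2611.03362.

[9] D. Kleinbock, R. Shi, B. Weiss, *Pointwise equidistribution with an error rate and with respect to unbounded functions*, Math. Ann. **367** (2017) 857–879.

[10] H. Li, X. Liu, *Nearly sharp bounds for lattice coverings by convex bodies*, arXiv:2607.28429.

[11] S. Lovett, R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput. **44** (2015) 1573–1582.

[12] C. McDiarmid, *On the method of bounded differences*, in: Surveys in Combinatorics, Cambridge University Press, 1989, 148–188.

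[13] OpenAI, *A single-lattice covering bound of order n log n*, preprint, 2026.

[14] O. Ordentlich, O. Regev, B. Weiss, *New bounds on the density of lattice coverings*, J. Amer. Math. Soc. **35** (2022) 295–308.

[15] C.A. Rogers, *Packing and Covering*, Cambridge University Press, 1964.

[16] W.M. Schmidt, L. Summerer, *Parametric geometry of numbers and applications*, Acta Arith. **140** (2009) 67–91.

[17] N.J.A. Sloane, V.A. Vaishampayan, S.I.R. Costa, *A note on projecting the cubic lattice*, Discrete Comput. Geom. **46** (2011) 472–478.

[18] A. Ziadi, Y. Cherruault, *Generation of α-dense curves and application to global optimization*, Kybernetes **29** (2000) 71–82.

[19] A. Ziadi, Y. Cherruault, G. Mora, *The existence of α-dense curves with minimal length in a metric space*, Kybernetes **29** (2000) 219–230.

[20] R. Ziadi, A. Bencherif-Madani, *A mixed algorithm for smooth global optimization*, J. Math. Model. **11** (2023) 207–228.
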